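# Edge Descent for $L_1$ Estimation: Polynomially Many Expected Steps for Every Design under Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduced gradient algorithm of Shi and Lukas solves the linear $L_1$ estimation problem by descending along edges between base points, and it is known to be finite. We give a randomized version, with its own starting point and with each step ending at the next base point. It remains finite, with probability one, for all data, including degenerate and constrained problems. Under the linear model it is polynomial on average. Suppose there are $m$ observations, $n$ parameters and no inequality constraints, and the errors are independent with densities at most $K$ times a fixed density with Cauchy-type tails. Then, for every design matrix, the exact estimate is reached in an expected $O(Kmn^{3/4}\min\{n,\sqrt m\}\log(2mK))$ steps. The design is not perturbed, and the bound contains no condition number or tolerance. For error densities with Lipschitz logarithm, we also treat fixed non-negativity, monotonicity or sufficiently wide bound constraints satisfied by the true parameter. The bound then grows with the square root of a condition number, up to a logarithm.

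**Key words:** linear model, least absolute deviations, reduced gradient algorithm, degeneracy, linear constraints, shadow vertex rule, expected number of steps.

**AMS (MOS) subject classifications:** 90C05, 62J05, 68Q25

**Abbreviated title:** Edge descent for $L_1$ estimation

## 1. Introduction

Consider the linear model

$$b_i=a_i^Tx^\circ+\epsilon_i,\qquad i=1,\dots,m, \tag{1.1}$$

whose design matrix $A$ has rows $a_i^T$. Writing $r_i(x)=a_i^Tx-b_i$, the constrained $L_1$ estimate of $x^\circ\in\mathbb R^n$ solves

$$\text{minimize}\quad S(x)=\sum_{i=1}^m|r_i(x)| \tag{1.2A}$$

$$\text{subject to}\quad r_i(x)=0,\ i\in\mathcal E,\qquad r_i(x)\le0,\ i\in\mathcal I, \tag{1.2B}$$

where $\mathcal E$ and $\mathcal I$ index further rows.

The classical methods for (1.2) move downhill along the lines in which the planes $r_i=0$ intersect [4,5,7,18]. Shi and Lukas [19, Theorems 2.3, 3.1 and 3.2] proved that one of them, the reduced gradient algorithm (RGA), is finite in the presence of constraints and degeneracy. Their argument is that no base point is visited twice, and the number of base points can be exponential in $n$. Our aim is to replace finiteness by a polynomial bound under the model (1.1), with no assumption on $A$.

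Linear programming (LP) has recently been shown to be strongly polynomial (see [16]), but by methods that do not follow edges. For edge-following methods, even the existence of short paths is open in general (see [6]), and the known polynomial bounds are of three main kinds.

- Average-case and smoothed bounds [3,8,20] require a random constraint matrix. They do not apply to a fixed design.
- The bounds of Dadush and Hähnle [10] and of Kitahara and Mizuno [14] allow fixed data. They depend, respectively, on a condition measure of the matrix and on the smallest positive entry of any basic feasible solution.
- Kelner and Spielman [13] and Bach, Black, Huiberts and Kafer [2] perturb only the right-hand side and use a random auxiliary objective. These are the closest results to ours. The shadow bound in [13] depends on the roundness of the polytope. The method in [2] solves the problem up to prescribed tolerances, with a bound that depends on these tolerances, the scaling and the mean width.

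Degenerate pivots at a single vertex are studied in [6]. We know of no earlier polynomial bound for reaching the exact $L_1$ estimate by edge descent that is uniform over all designs.

Put

$$T=mn^{3/4}\min\{n,\sqrt m\}. \tag{1.3}$$

Our main result, Theorem 4.1, bounds the expected number of steps by $O(KT\log(2mK))$ when $\mathcal I=\emptyset$ and the errors are independent and satisfy the envelope condition (4.4). Here $K$ is an absolute constant for normal, Laplace, uniform or Cauchy errors. Theorem 4.2 treats fixed inequality constraints, under stronger assumptions and with a condition number in the bound.

Several ideas are borrowed. The direction rule is the parametric, or shadow vertex, rule [8,11], and the path it follows is a randomly weighted form of the penalized quantile regression path [17]. Counting the boundaries crossed by a random objective goes back to [10,13]. Comparing the slack at a vertex with the progress of a step, to obtain a square root, is the approach of [2,3,12]. Expanding the optimality gap in the optimal multipliers is central to [14]. What removes the tolerance and the dependence on $A$ here is that all steps starting well away from the inactive planes can be charged to $O(n)$ short ranges of the path parameter, wherever these ranges lie. A comparison of sign patterns then accounts for the remaining steps.

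Section 2 states the algorithm and proves that it is finite for all data. Section 3 counts the steps that start well away from the inactive planes. Section 4 proves the main results, and Section 5 gives examples and limitations. Arithmetic is exact, and $C$ denotes an absolute constant that may change from line to line.

## 2. The algorithm and the treatment of degeneracy

**(I) The problem and notation**

We first parametrize the solutions of the equality constraints, factor out the directions along which every residual is constant, and discard the constant residuals after checking any constraints among them. If $x^\circ$ satisfies the equalities, this turns (1.1) into a model of the same form with no larger $m$ and $n$. We therefore assume that $\mathcal E=\emptyset$ and that the $a_i$ are nonzero and span $\mathbb R^n$.

Choose a *reference set* $B$ of $n$ indices with independent gradients, and weights $w_j>0$ for $j\in B$. Any choice will do until Section 4. In Sections 2 and 3 we take the numbers $w_jr_j(x)$, $j\in B$, as the coordinates of $x$. In these coordinates the gradient of $r_i$ is the vector $u_i$ defined by

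$$a_i=\sum_{j\in B}u_{ij}w_ja_j .$$

It does not depend on $b$.

Let $z$ have independent coordinates with density $30(\frac14-t^2)^2$ on $[-\frac12,\frac12]$. This is the law of the median of five uniform numbers. Define

$$G_z(x)=\|x\|_1-z^Tx,\qquad\text{so that}\qquad \tfrac12\|x\|_1\le G_z(x)\le\tfrac32\|x\|_1 . \tag{2.1}$$

The algorithm has two phases, each with an index set $J$ and an objective $F$.

- In Phase 1, $J=\mathcal I\cup B$ and $F=\sum_{i\in\mathcal I}\max\{r_i,0\}$.
- In Phase 2, $J$ contains all indices, and $F$ equals $S$ on the feasible region and $+\infty$ elsewhere.

In both phases,

$$F(x)=\sum_{i\in J}f_i(r_i(x)),\qquad f_i(t)=\sup_{\lambda\in D_i}\lambda t, \tag{2.2}$$

where $D_i$ is one of $\{0\}$, $[0,1]$, $[-1,1]$ and $[0,\infty)$.

**Definition 2.1** A plane $i\in J$ is *active* at $x$ if $r_i(x)=0$. The point $x$ is a *base point* if the active gradients have rank $n$. A base point is *degenerate* if more than $n$ planes are active. The finite set of base points at which $F$ is finite is denoted by $\mathcal V$.

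The directional derivatives $F'(v;d)$ and $G_z'(v;d)$ are polyhedral convex functions of $d$. They depend on $v$ and $b$ only through the signs $s_i(v)=\operatorname{sign}r_i(v)\in\{-1,0,1\}$, $i\in J$.

**(II) The algorithm**

**Algorithm 2.1** Draw $z$ and start Phase 1 at the intersection of the reference planes. If Phase 1 ends with $F>0$, report that (1.2) is infeasible. Otherwise start Phase 2 at the point reached. In each phase, repeat the following at the current point $v$.

(i) Form the *derived problem*

$$\text{minimize}\quad G_z'(v;d)\qquad\text{subject to}\quad F'(v;d)\le-1 . \tag{2.3}$$

If it is infeasible, end the phase.

(ii) Let $d$ solve (2.3).

(iii) Move along $d$ until an inactive plane of $J$ becomes active. This move is one *step*.

If $\mathcal I=\emptyset$, Phase 1 takes no steps.

**(III) Finite termination**

Call a point $z$ in the open cube *generic* if the following hold in both phases.

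(a) $G_z$ takes distinct values on $\mathcal V$.

(b) If three points of $\mathcal V$ are not collinear and $F$ is not constant on them, then their images under $(F,G_z)$ are not collinear.

The non-generic points lie on finitely many hyperplanes. This is clear for (a). For (b), the collinearity determinant of the images of $v,v',v''$ is affine in $z$, with gradient

$$\pm\big[(F(v')-F(v))(v''-v)-(F(v'')-F(v))(v'-v)\big]\ne0 .$$

Hence $z$ is generic with probability one.

For $\tau>0$, let $X(\tau)$ be the set of minimizers of $H_\tau=\tau F+G_z$. It is nonempty and compact by (2.1).

**Lemma 2.1** *For generic $z$, the set $X(\tau)$ is either a base point or an edge joining two base points and containing no other. No $r_i$, $i\in J$, takes both signs on it.*

**Proof.** We have $H_\tau=\sum_{i\in J}h_i(r_i)$, where each $h_i$ is convex and is either linear on each side of a genuine kink at $0$, or linear for $t\le0$ and infinite for $t>0$. If some $r_i$ took both signs on $X(\tau)$, a midpoint would have a smaller value of $H_\tau$.

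So $X(\tau)$ lies in a closed cell $\{x:\pm r_i(x)\ge0,\ i\in J\}$ on which $H_\tau$ is affine, and it is a bounded face of that cell. The base points in this face are exactly its vertices, and their images under $(F,G_z)$ lie on a line $\tau F+G_z=\text{constant}$. If three vertices were not collinear, then $F$ would be constant on them by (b). Then $G_z$ would also be constant on them, contrary to (a). ■

**Theorem 2.1** *For all data and generic $z$, each phase of Algorithm 2.1 is finite. It visits base points $v_0,\dots,v_N$ along edges, $F$ decreases strictly, and $v_N$ minimizes $F$. There are numbers $0=\tau_0<\tau_1<\dots<\tau_N<\tau_{N+1}=\infty$ such that*

$$X(\tau)=\{v_k\}\quad(\tau_k<\tau<\tau_{k+1}),\qquad X(\tau_k)=[v_{k-1},v_k]\quad(1\le k\le N). \tag{2.4}$$

**Proof.** The function $\tau\mapsto\min_{v\in\mathcal V}H_\tau(v)$ is concave and piecewise linear. Define $\tau_1,\dots,\tau_N$ to be its breakpoints. By (a), its linear pieces come from unique points $v_0,\dots,v_N$ of $\mathcal V$. Lemma 2.1 gives (2.4), and the slopes $F(v_k)$ decrease strictly. Letting $\tau\to\infty$ shows that $v_N$ minimizes $F$.

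Letting $\tau\to0$ shows that $v_0$ minimizes $G_z$ on $\{F<\infty\}$. In Phase 1 this minimizer is the origin. If (1.2) is feasible, the last point of the Phase 1 sequence is the unique minimizer of $G_z$ on the feasible region, by (2.4) for large $\tau$. So $v_0$ is the starting point in both phases.

It remains to check that the algorithm follows this sequence. At $v=v_{k-1}$ we have $\tau_kF'(v;d)+G_z'(v;d)\ge0$, with equality exactly for the non-negative multiples of $v_k-v_{k-1}$. Hence (2.3) has optimal value $\tau_k$, and its unique solution is a positive multiple of $v_k-v_{k-1}$. By Lemma 2.1, no inactive plane becomes active before $v_k$. One does so at $v_k$, since $v_k$ is a different base point. At $v_N$, problem (2.3) is infeasible. ■

**Remark 2.1** At a nondegenerate point, $d$ lies along one of the $2n$ edge directions given by the inverse base matrix. Then (2.3) reduces to minimizing $G_z'/(-F')$ over the descent edges, and a step costs $O(n|J|)$ operations with the usual rank-one update. At a degenerate point, (2.3) is a single LP problem in the active planes. It takes the place of the derived problem of [19] and can be solved by any LP method.

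## 3. Steps with a large margin

In this section the data are fixed, (1.2) is feasible, and we consider either phase. Let $x^*$ be any solution of (1.2). It minimizes $F$ in both phases. Put

$$M=\sum_i\|u_i\|_2,\qquad R=\|x^*\|_1=\sum_{j\in B}w_j|r_j(x^*)|,$$

where the first sum is over all planes.

**Definition 3.1** The *margin* $\rho(v)$ is the least nonzero value of $|r_i(v)|$, $i\in J$. For $\delta>0$, let $N_\delta$ be the number of steps $k$ with $\rho(v_{k-1})\ge\delta$.

By (2.4), the increase of $G_z$ in step $k$ is

$$g_k=G_z(v_k)-G_z(v_{k-1})=\tau_k\big(F(v_{k-1})-F(v_k)\big)>0. \tag{3.1}$$

Since $v_k$ minimizes some $H_\tau$ and $F(x^*)\le F(v_k)$, we have $G_z(v_k)\le G_z(x^*)$. Thus (2.1) gives

$$\sum_kg_k\le\tfrac32R,\qquad\|v_k-x^*\|_1\le4R. \tag{3.2}$$

Steps with large $g_k$ are therefore few. The next lemma controls steps with small $g_k$ and a large margin.

**Lemma 3.1** *Let $\chi\ge0$ be continuous on $(0,\infty)$, with $\|\chi\|=\int_0^\infty\chi(\tau)\,d\tau/\tau<\infty$. Then*

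$$\mathbb E_z\sum_{k=1}^N\chi(\tau_k)\frac{\rho(v_{k-1})}{g_k}\le\sqrt{40}\,M\|\chi\| .$$

**Proof.** For generic $z$, let $x(\tau,z)$ be the minimizer of $H_\tau$, which is unique except at finitely many $\tau$. For $i\in J$ define

$$W_i(z)=\int_0^\infty\chi(\tau)\,s_i(x(\tau,z))\,\frac{d\tau}\tau,\qquad\text{so that}\quad|W_i|\le\|\chi\| .$$

Suppose $x$ and $x'$ are minimizers for $z$ and $z+tu_i$, with the same $\tau$ and with $t>0$. Adding the two optimality inequalities gives $u_i^T(x'-x)\ge0$. Hence $W_i$ is nondecreasing in the direction $u_i$.

The sequence $v_0,\dots,v_N$ is constant near a generic $z$. Indeed, define $\tau_k(z)$ by (3.1). A small change of $z$ preserves the order of the $\tau_k(z)$ and the order of the values of $G_z$ on $\mathcal V$. It also preserves the strict inequalities stating that only $v_{k-1}$ and $v_k$ in $\mathcal V$ are minimal at $\tau_k(z)$. These facts determine the concave function in the proof of Theorem 2.1.

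Write $\Theta(\tau)=\int_0^\tau\chi(t)\,dt/t$, and let $\Delta_k$ denote the change from $v_{k-1}$ to $v_k$. Then

$$W_i=s_i(v_N)\|\chi\|-\sum_k(\Delta_ks_i)\,\Theta(\tau_k).$$

By (3.1), the derivative of $\log\tau_k$ in the direction $u_i$ is $-\Delta_kr_i/g_k$. Therefore

$$\partial_{u_i}W_i=\sum_k\chi(\tau_k)\frac{(\Delta_ks_i)(\Delta_kr_i)}{g_k}. \tag{3.3}$$

Every term is non-negative. For a plane $i$ that becomes active in step $k$, the numerator equals $|r_i(v_{k-1})|\ge\rho(v_{k-1})$.

Let $p$ be the density of $z$. It is continuously differentiable and vanishes on the boundary of the cube. Almost every line parallel to $u_i$ contains only finitely many non-generic points inside the cube, and the jumps of $W_i$ at these points are non-negative. Integration by parts along these lines gives

$$\mathbb E_z\,\partial_{u_i}W_i\le-\int W_i\,\partial_{u_i}p\le\|\chi\|\,\mathbb E_z|u_i^T\nabla\log p|\le\sqrt{40}\,\|u_i\|_2\|\chi\| .$$

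The last inequality holds because the coordinates of $\nabla\log p$ are independent, with mean zero and variance $480\int_{-1/2}^{1/2}t^2dt=40$. Summing (3.3) over $i\in J$ completes the proof. ■

We cannot take $\chi=1$, and the $\tau_k$ may be spread over arbitrarily many orders of magnitude. The following lemma locates the ranges of $\tau$ that matter.

**Lemma 3.2** *There is a set $\mathcal M$ of at most $2n+1$ positive numbers, independent of $z$, with the following property. For each step $k$ we have $\rho(v_{k-1})\le4MR$, and there is a $\mu\in\mathcal M$ such that*

$$\frac{g_k}{4R}\le\tau_k\mu M\le\frac{3MR}{2\rho(v_{k-1})}. \tag{3.4}$$

**Proof.** Since $x^*$ minimizes (2.2), there are multipliers $\lambda_i\in D_i$ with

$$\lambda_ir_i(x^*)=f_i(r_i(x^*)),\qquad\sum_{i\in J}\lambda_iu_i=0 .$$

Such multipliers form a polyhedron containing no line, and we choose a vertex of it. If $\lambda_i$ is interior to $D_i$, then $r_i(x^*)=0$. The gradients $u_i$ with interior $\lambda_i$ are therefore independent, for otherwise $\lambda$ could be moved in two opposite directions. So at most $n$ of the $\lambda_i$ are interior.

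Put $\phi_i(t)=f_i(t)-\lambda_it\ge0$. The function $\sum_i\lambda_ir_i(x)$ is constant and equals $F(x^*)$, so

$$F(x)-F(x^*)=\sum_{i\in J}\phi_i(r_i(x)). \tag{3.5}$$

On each side of $0$, $\phi_i(t)$ is a coefficient times $|t|$. Let $\mathcal M$ be the set of finite positive coefficients. Each interior multiplier contributes at most two. The others contribute only the value $1$ in Phase 1 and the value $2$ in Phase 2. Thus $|\mathcal M|\le2n+1$.

Let $v=v_{k-1}$ and $\Gamma=F(v)-F(x^*)>0$. Let $\mu$ be the largest coefficient among the positive terms of (3.5) at $v$. For any such term, $\phi_i(r_i(x^*))=0$ shows that $r_i(x^*)$ is zero or opposite in sign to $r_i(v)$. Hence, by (3.2),

$$\rho(v)\le|r_i(v)|\le|r_i(v)-r_i(x^*)|\le4R\|u_i\|_2 .$$

It follows that $\rho(v)\le4MR$ and $\mu\rho(v)\le\Gamma\le4\mu MR$. Since $v$ minimizes $H_{\tau_k}$, (3.1) gives

$$g_k\le\tau_k\Gamma\le G_z(x^*)-G_z(v)\le\tfrac32R .$$

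Combining these inequalities gives (3.4). ■

Define the increasing function $\Phi(t)=\sqrt{t\log(2+t)}$.

**Theorem 3.1** *In each phase and for every $\delta>0$,*

$$\mathbb E_zN_\delta\le C\,\Phi(nMR/\delta).$$

**Proof.** Put $Q=MR/\delta$. If $Q<\frac14$, then $N_\delta=0$ by Lemma 3.2. Otherwise let $t=\Phi(nQ)$ and

$$\psi(\xi)=\min\Big\{1,\ 4t\xi,\ \frac{3Q}{2\xi}\Big\},\qquad\chi(\tau)=\sum_{\mu\in\mathcal M}\psi(\tau\mu M).$$

The measure $d\tau/\tau$ is invariant under scaling, so

$$\|\chi\|\le(2n+1)\big(2+\max\{0,\log(6Qt)\}\big)\le Cn\log(2+nQ),$$

whatever the elements of $\mathcal M$ may be.

By (3.2), at most $3t/2$ steps have $g_k\ge R/t$. For any other step counted by $N_\delta$, (3.4) gives $\chi(\tau_k)\ge tg_k/R$. Such a step contributes at least $t\delta/R$ to the sum in Lemma 3.1. Hence

$$\mathbb E_zN_\delta\le\frac{3t}2+\frac{\sqrt{40}\,Q\|\chi\|}{t}\le Ct .\qquad■$$

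## 4. The expected number of steps

We now assume the model (1.1), with errors independent of $z$, and return to the original coordinates. The matrix $A$ has rank $n$, and $x^\circ$ is feasible. Expectations are over both $z$ and the errors.

**(I) Choice of the reference planes**

The reference set and weights will depend on $A$ alone. Given numbers $\omega_1,\dots,\omega_m>0$, choose $B\subseteq\{1,\dots,m\}$ so that every $a_i/\omega_i$ is a combination of the $a_j/\omega_j$, $j\in B$, with coefficients in $[-2,2]$. A basis of largest absolute determinant has this property. A suitable basis, called an approximate barycentric spanner, can be found in polynomial time [1]. Set $w_j=1/\omega_j$. Then

$$M_0\equiv\sum_{i=1}^m\|u_i\|_2\le2\sqrt n\sum_{i=1}^m\omega_i . \tag{4.1}$$

If $m\le n^2$, take all $\omega_i=1$.

If $m>n^2$, we use the $L_1$ Lewis weights [9,15]. These are positive numbers $\ell_i$ with sum $n$ satisfying

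$$\ell_i^2=a_i^T\Big(\sum_{k=1}^ma_ka_k^T/\ell_k\Big)^{-1}a_i .$$

Numbers $\tilde\ell_i\in[\ell_i,2\ell_i]$ can be computed in polynomial time [9]. Put $\|d\|_*^2=\sum_k(a_k^Td)^2/\ell_k$. The Cauchy–Schwarz inequality gives $|a_i^Td|\le\ell_i\|d\|_*$, and hence $\|d\|_*^2\le\|d\|_*\|Ad\|_1$. Taking $\omega_i=\tilde\ell_i+n/m$, we obtain

$$\omega_i\ge n/m,\qquad\sum_i\omega_i\le3n,\qquad|a_i^Td|\le\omega_i\|Ad\|_1 . \tag{4.2}$$

**Lemma 4.1** *Suppose that $\Pr(|\epsilon_i|>t)\le K\sigma/t$ for all $i$ and all $t>0$, where $K\ge1$. Then there is a random variable $Y$ such that*

$$nmM_0R\le18\,T^2\sigma Y\qquad\text{and}\qquad\mathbb E\,\Phi(tY)\le C\,\Phi(tK\log2m)\quad\text{for all }t>0 .$$

**Proof.** Since $x^\circ$ is feasible, $S(x^*)\le\|\epsilon\|_1$, and so $\|A(x^*-x^\circ)\|_1\le2\|\epsilon\|_1$.

If $m\le n^2$, then $M_0\le2m\sqrt n$ and $R\le S(x^*)\le\|\epsilon\|_1$. If $m>n^2$, then (4.1) and (4.2) give $M_0\le6n^{3/2}$ and

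$$R\le\frac mn\sum_{j\in B}|\epsilon_j|+2n\|\epsilon\|_1 ,$$

where the coefficients of the $|\epsilon_i|$ sum to at most $3nm$. In both cases the first claim holds with $Y=\sum_i\theta_i|\epsilon_i|/\sigma$, for fixed $\theta_i\ge0$ with sum $1$.

Let $L=4+\log m$ and $\nu=1-1/L\ge\frac34$. Integrating the tail bound gives $\mathbb E(|\epsilon_i|/\sigma)^\nu\le LK^\nu$. Also $\sum_i\theta_i^\nu\le m^{1/L}\le e$. By subadditivity of the $\nu$-th power,

$$\mathbb E\,Y^\nu\le eLK^\nu\le2e(KL)^\nu .$$

Finally, $\Phi(ty)\le C\Phi(t)(1+y^\nu)$ for all $t,y\ge0$. Applying this with $tKL$ in place of $t$ and with $y=Y/(KL)$ proves the second claim. ■

**(II) Sign patterns**

Fix a phase. A *pattern* is a vector $s\in\{-1,0,1\}^J$ whose zero entries index gradients of rank $n$. In Phase 2 we also require $s_i\le0$ for $i\in\mathcal I$. The pattern is *realized* if some point $x_s$, necessarily unique, has these residual signs. Denote this event by $\Omega_s$.

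The pattern determines the functions $F'(x_s;\cdot)$ and $G_z'(x_s;\cdot)$ without reference to $b$. Let $\pi(s)$ be the probability over $z$ that $\tau F'+G_z'\ge0$ everywhere for some $\tau>0$, while $F'<0$ somewhere. By (2.4) and Lemma 2.1, the base points with these two properties are exactly $v_0,\dots,v_{N-1}$. Hence

$$\mathbb EN=\sum_s\pi(s)\Pr(\Omega_s),\qquad\mathbb E(N-N_\delta)=\sum_s\pi(s)\Pr\big(\Omega_s,\ \rho(x_s)<\delta\big). \tag{4.3}$$

The numbers $\pi(s)$ do not depend on the law of the errors. Degenerate base points are included in (4.3).

**(III) Problems without inequality constraints**

For $\sigma>0$, let $q$ be the probability density $q(t)=\sigma/(2(\sigma+|t|)^2)$. We assume that, for some $K\ge1$,

$$\Pr(\epsilon_i\in U)\le K\int_Uq\qquad\text{for every interval $U$ of length at least }\frac{\sigma}{2mK}. \tag{4.4}$$

In particular, (4.4) holds if each $\epsilon_i$ has a density bounded by $Kq$. The errors need not be symmetric or identically distributed, and they need not have a mean. The algorithm does not use $\sigma$ or $K$.

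**Theorem 4.1** *Let $\mathcal I=\emptyset$, and let the errors be independent and satisfy (4.4). For every design matrix and every $x^\circ$ satisfying the equality constraints, Algorithm 2.1 with the reference planes of (I) reaches an exact solution of (1.2) in an expected number of steps at most*

$$CK\,mn^{3/4}\min\{n,\sqrt m\}\log(2mK).$$

**Proof.** Only Phase 2 takes steps, and $M=M_0$. Fix $A$ and $x^\circ$, and let $\delta=\sigma/(2mK)$. Let $N^*$ be the supremum of $\mathbb EN$ over all laws of independent errors satisfying (4.4). It is finite, since $N\le\binom mn$.

Each such law satisfies the tail condition of Lemma 4.1. Also $nMR/\delta\le36KT^2Y$. Theorem 3.1 and Lemma 4.1 therefore give

$$\mathbb EN_\delta\le C\,\Phi(K^2T^2\log2m)\le CKT\log(2mK). \tag{4.5}$$

Now take a pattern $s$ and an index $i$ with $s_i\ne0$, and condition on all errors other than $\epsilon_i$. The sign conditions on the other planes either cannot be met or determine $x_s$. In the latter case, $\Omega_s$ occurs exactly when $\epsilon_i$ lies in a certain open half-line $U_\infty$. The further condition $|r_i(x_s)|<\delta$ restricts $\epsilon_i$ to the interval $U_\delta$ of length $\delta$ at the end of $U_\infty$.

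Direct integration shows that $\sigma q(t)$ is at most both $\int_t^\infty q$ and $\int_{-\infty}^tq$. So $q\le\sigma^{-1}\int_{U_\infty}q$ throughout $U_\infty$, and (4.4) gives

$$\Pr(\epsilon_i\in U_\delta)\le\frac{K\delta}\sigma\int_{U_\infty}q=\frac1{2m}\int_{U_\infty}q .$$

Let $\Pr^{(i)}$ and $\mathbb E^{(i)}$ refer to the law in which $\epsilon_i$ has density $q$ and the other errors are unchanged. This law also satisfies (4.4). We have shown that

$$\Pr\big(\Omega_s,\ |r_i(x_s)|<\delta\big)\le\frac1{2m}{\Pr}^{(i)}(\Omega_s).$$

Multiply by $\pi(s)$ and sum over $s$ and $i$. By (4.3),

$$\mathbb E(N-N_\delta)\le\frac1{2m}\sum_{i=1}^m\mathbb E^{(i)}N\le\frac{N^*}2 .$$

Adding (4.5) and taking the supremum gives $N^*\le CKT\log(2mK)+N^*/2$, which proves the theorem. ■

**Remark 4.1** If the errors have densities, degenerate points occur with probability zero, and every step costs $O(mn)$ operations. Condition (4.4) also covers finely rounded responses, for which degeneracy can occur. Suppose the densities are at most $Kq$ and the $b_i$ are rounded to a grid of spacing $\eta\le\sigma/(10mK)$. Then (4.4) holds with $5K$ in place of $K$. Indeed, the $\eta/2$-neighbourhood of an interval of length at least $\eta$ is covered, apart from endpoints, by its two translates by $\pm\eta/2$. Each translation increases $q$ by a factor of at most $9/4$.

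**(IV) Fixed inequality constraints**

Now let the inequality constraints be

$$\alpha_k\le c_k^Tx\le\beta_k,\qquad k=1,\dots,l, \tag{4.6}$$

where the $c_k$ are linearly independent and either bound may be infinite. These constraints are not perturbed, and $x^\circ$ may lie on their boundary. Choose vectors $h_k$ with $c_k^Th_k=1$ and $c_j^Th_k=0$ for $j\ne k$, and define

$$\kappa=\max_k\ \max_{d\ne0}\ \frac{\|Ah_k\|_1\,|c_k^Td|}{\|Ad\|_1}\ \ge1 .$$

This number is unchanged if a constraint is rescaled and $h_k$ is rescaled inversely. Before running the algorithm, we scale the constraints so that $\|Ah_k\|_1=m/l$.

**Theorem 4.2** *Suppose that $A$ has rank $n$, that $x^\circ$ satisfies (4.6), and that $(\beta_k-\alpha_k)\|Ah_k\|_1\ge\sigma$ for every $k$. Let the errors be independent, with positive densities $p_i$ such that*

$$|\log p_i(t)-\log p_i(t')|\le|t-t'|/\sigma,\qquad\Pr(|\epsilon_i|>t)\le K\sigma/t\quad(t>0),$$

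*where $K\ge1$. Then Algorithm 2.1 with the reference planes of (I) reaches an exact solution of (1.2), and the expected number of steps in the two phases together is at most*

$$C\,T\sqrt{K\,(1+\kappa l^2/m)}\ \log(2mK\kappa).$$

**Proof.** We use the following fact. Suppose the logarithm of a density on the line is $\Lambda$-Lipschitz, $U$ is an interval of length at least $1/\Lambda$, and $\delta\le1/\Lambda$. Then a piece of length $\delta$ at an end of $U$ has mass at most $e\Lambda\delta$ times the mass of $U$. This holds because the density varies by a factor of at most $e$ on the end piece of length $1/\Lambda$.

Put $\delta=\sigma/(17m)$, and fix a phase and a pattern $s$. For an observation $i\in J$ with $s_i\ne0$, condition on the other errors as in the proof of Theorem 4.1. The fact above, with $\Lambda=1/\sigma$, gives

$$\Pr\big(\Omega_s,\ |r_i(x_s)|<\delta\big)\le\frac{e\delta}\sigma\Pr(\Omega_s).$$

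Next consider the $k$-th pair of bounds, and let $\Lambda=m/(l\sigma)$. Then $\beta_k-\alpha_k\ge1/\Lambda\ge\delta$. If $s$ makes one of the two bounds active, the residual of the other has absolute value at least $\delta$.

Suppose instead that neither is active. Condition on the line $\{\epsilon+tAh_k:t\in\mathbb R\}$ containing the error vector. The logarithm of the conditional density of $t$ is Lipschitz with constant $\|Ah_k\|_1/\sigma=\Lambda$.

Replacing $(x,\epsilon)$ by $(x+th_k,\ \epsilon+tAh_k)$ leaves every residual unchanged, except those of the $k$-th pair. So the sign conditions on the other planes are met either for no $t$ or for every $t$. In the latter case they determine $x_s$, and $c_k^Tx_s$ moves with unit speed in $t$. Hence $\Omega_s$ is empty, a half-line in $t$, or an interval of length $\beta_k-\alpha_k$. A residual of the pair is smaller than $\delta$ in absolute value only within $\delta$ of an end of this set. The probability that this happens together with $\Omega_s$ is at most $2e\Lambda\delta\Pr(\Omega_s)$.

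Summing over the observations and the $l$ pairs gives

$$\Pr\big(\Omega_s,\ \rho(x_s)<\delta\big)\le\frac{3em\delta}\sigma\Pr(\Omega_s)\le\frac12\Pr(\Omega_s).$$

By (4.3), $\mathbb EN\le2\,\mathbb EN_\delta$ in each phase.

Finally, $|c_k^Td|\le(\kappa l/m)\|Ad\|_1$ for all $d$. In the coordinates of Section 2, $\|Ad\|_1$ is at most $M_0$ times the Euclidean norm of $d$. So each of the at most $2l$ constraint planes has $\|u_i\|_2\le\kappa lM_0/m$, and

$$M\le M_0(1+2\kappa l^2/m).$$

Lemma 4.1 now gives $nMR/\delta\le CT^2(1+\kappa l^2/m)Y$. The result follows from Theorem 3.1 and the second part of Lemma 4.1. ■

**Remark 4.2** Laplace, logistic and Cauchy errors of scale $\sigma$ satisfy the assumptions of Theorem 4.2 with an absolute constant $K$. Normal errors of standard deviation $\sigma_0$ are covered as follows.

Let $L=\sqrt{2\log2m}$, and let $\tilde p(t)$ be the density proportional to $\exp(-\varphi(t/\sigma_0))$, where $\varphi(y)=y^2/2$ for $|y|\le L$ and $\varphi(y)=L|y|-L^2/2$ otherwise. Since $\varphi(y)\le y^2/2$ and $\int e^{-\varphi}\le\sqrt{2\pi}+1/(mL)$, the normal density is at most $(1+1/m)\tilde p$. The expected number of steps is therefore at most $e$ times its value under $\tilde p$. Theorem 4.2 applies to $\tilde p$ with $\sigma=\sigma_0/L$ and $K=CL$, which costs a factor $O((\log2m)^{1/4})$.

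## 5. Examples and limitations

**Example 5.1** (twice as many observations as parameters) Let $m=2n$, with normal errors of a common variance and no constraints. These are the proportions of the type (II) test problems in [19]. Theorem 4.1 gives $O(n^{9/4}\log 2n)$ expected steps. The same constant serves for every design, including rank deficient and arbitrarily ill-conditioned ones.

**Example 5.2** (a one-way layout) Take $n$ groups of $k=m/n\ge3$ observations, with $k$ odd, one parameter per group, and independent errors with a common density. A reference set chosen without looking at $b$ contains one observation from each group, and its rank within the group is uniform. A step to an adjacent base point changes one rank by one. The expected number of steps needed to reach the medians is thus at least

$$n\,\frac{k^2-1}{4k}\ge\frac{2m}9 .$$

For fixed $n$, the dependence on $m$ in Theorem 4.1 is therefore optimal up to the logarithm, among methods with this kind of start and step.

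**Example 5.3** (bounds and monotonicity) For non-negativity or bounds on the variables, take $c_k=h_k=e_k$, the $k$-th coordinate vector. Then $\kappa=\max_k\max_{d\ne0}|d_k|\,\|Ae_k\|_1/\|Ad\|_1$ is a condition number of $A$ that is unaffected by column scaling. For $x_1\le\dots\le x_n$, take $c_k=e_k-e_{k+1}$ and $h_k=e_1+\dots+e_k$. In the isotonic case $A=I$, this gives $\kappa\le n$.

The polynomial bounds concern the random model (1.1). For arbitrary data, Theorem 2.1 guarantees only finiteness. The bounds apply to the starting point and direction rule of Algorithm 2.1, and they count moves between base points, not the pivots used to solve (2.3) at a degenerate point. We do not analyse the line search of [4,19], which may pass through many planes in one step, and we report no numerical experiments.
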